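# Feedback Can Increase the Rate of Polynomial-Time Codes for Memoryless Channels under Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback leaves the capacity of a memoryless channel unchanged, but it is widely held to make coding easier. This paper asks whether it can raise the rate achievable in polynomial time over a discrete memoryless channel specified by a sampling circuit. Under the standard SXDH assumption on bilinear groups, it can. We give an ensemble of channels on which a zero-error feedback scheme achieves a fraction $1-o(1)$ of the capacity, while polynomial-time schemes without feedback achieve a vanishing fraction, even when given the circuit. We also show, unconditionally, that if either alphabet has polynomial size, feedback can be removed from any reliable polynomial-time scheme at an arbitrarily small fractional loss in rate. For schemes that use the circuit only as a black box, feedback can be removed for every ensemble if and only if infinitely-often one-way functions do not exist.

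## I. Introduction

By a theorem of Shannon [1], a discrete memoryless channel (DMC) has the same capacity with and without feedback. Much of the later work on feedback has therefore aimed at simpler codes. Horstein [2] and Schalkwijk and Kailath [3] gave simple schemes for particular channels. Ahlswede [4] and Ooi and Wornell [5] treated general DMCs by repeatedly describing what the receiver has missed. Shayevitz and Feder [6] introduced posterior matching. Li and El Gamal [7] developed from it a fixed-length scheme that achieves the capacity of any DMC in $O(n|\mathcal X|\log(n|\mathcal X|))$ operations.

These results bound the complexity with feedback from above. They do not show that coding without feedback is harder, and polar codes also reach the capacity in polynomial time [8]–[10]. Sahai [11] showed that feedback improves the tradeoff between reliability and computation in sequential decoding, which concerns one class of decoders.

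Lower bounds against all efficient codes are known for large alphabets. Yasunaga [12] observed that pseudorandom noise of low entropy cannot be corrected efficiently. Meyer et al. [13] used pseudorandomness to separate the computational and unrestricted two-way quantum capacities. A channel that looks useless, however, also looks useless to a feedback scheme. We know of no earlier separation between the rates efficiently achievable with and without feedback.

In this paper, we study Shannon's theorem for polynomial-time schemes over channels given by sampling circuits. We show the following.

1. It fails under the SXDH assumption, even when the scheme is given the circuit (Theorem 1).
2. It holds unconditionally if the input or the output alphabet has polynomial size (Theorem 2).
3. It holds for all ensembles if there are no infinitely-often one-way functions. For black-box schemes, this condition is also necessary (Theorem 3).
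4. Assuming composable point obfuscation, it fails for a fixed sequence of channels even when code design is free. If the channel need not have a small circuit, it fails unconditionally (Theorem 4).

Several tools come from cryptography. The first result uses the injective and lossy modes of Peikert and Waters [14] and a pairing test for subspace membership, as in [15]. Its closest precursor is the separation of pseudoentropy from incompressibility by Hsiao, Lu and Reyzin [16], which also uses a pseudorandom string with a public validity check. The second result adapts the boosting arguments of [17], [18].

Section II gives the model, the channel and its feedback scheme, and Section III analyzes this channel without feedback. Section IV treats small alphabets. Section V examines the role of the hardness assumption.

**Remark 1:** We write $\log$ for the base-2 logarithm and $h$ for the binary entropy. Asymptotic statements refer to a size parameter $\lambda\to\infty$. A quantity is *negligible*, written $\mathrm{negl}(\lambda)$, if it decays faster than every inverse polynomial. We ignore exponentially small errors in evaluating real functions and in sampling from sets whose sizes are not powers of two.

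## II. New Channel and Feedback Coding Scheme

We first specify how a channel is presented to a coding scheme.

**Definition 1.** A *channel ensemble* is a randomized polynomial-time algorithm that, given $1^\lambda$, outputs a Boolean circuit $w(x,r)$. The circuit defines the DMC
$$W(y|x)=\mathbb P\{w(x,r)=y\},$$
where $r$ is uniform and is drawn afresh at each channel use. The alphabets $\mathcal X$ and $\mathcal Y$ consist of all binary strings of lengths determined by $\lambda$.

The circuit is drawn once, before communication begins, so Shannon's theorem applies to each $W$.

**Definition 2.** An *efficient scheme* has a block length $n$ and a message length $K\ge1$, both polynomially bounded and computable in polynomial time. Its rate is $R=K/n$. The encoder and the decoder are polynomial-time algorithms that receive $1^\lambda$, the circuit $w$, and a common random string $\omega$. The encoder also receives a uniform message $M\in\{0,1\}^K$ and, if there is feedback, the past outputs.

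The error probability $P_e$ is averaged over $w$, $\omega$, $M$ and the noise. The scheme is *reliable* if $P_e\to0$. It is *black-box* if it uses $w$ only by evaluating it at arguments $(x,r)$ of its choice.

Both ends can run the same computation on $(w,\omega)$, so this definition includes polynomial-time code design.

**Definition 3.** Feedback is *removable* for an ensemble if, for every reliable efficient feedback scheme of rate $R$ and every constant $\gamma>0$, there is a reliable efficient scheme without feedback of rate at least $(1-\gamma)R$. It is *black-box removable* if this holds with both schemes restricted to be black-box.

Our channel uses bilinear groups. A polynomial-time generator outputs cyclic groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of prime order $p\in(2^{\lambda-1},2^\lambda)$, generators $g_1,g_2$, and a nondegenerate bilinear map $e:\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Elements have unique, efficiently recognizable encodings, and the group operations and $e$ are efficient. We write $\mathbb G_1,\mathbb G_2$ additively and put $[v]_i=vg_i$, entrywise for vectors and matrices over $\mathbb Z_p$.

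The *symmetric external Diffie–Hellman (SXDH) assumption* (see [19]) states that, for $i=1,2$ and independent uniform $c,d,t\in\mathbb Z_p$, no efficient algorithm distinguishes $[c,d,cd]_i$ from $[c,d,t]_i$ with non-negligible advantage. Replacing one entry at a time gives
$$([c]_i,[d]_i,[cd^\top]_i)\ \approx\ ([c]_i,[d]_i,[D]_i). \tag{1}$$
Here $c,d$ are uniform vectors of polynomial length, $D$ is an independent uniform matrix, and $\approx$ denotes computational indistinguishability.

**The channel.** Fix an integer $\nu\ge2$ and let $N=\lambda^\nu$. The ensemble draws the groups and a vector $a=(1,a_1,\dots,a_N)$ with independent uniform $a_j\in\mathbb Z_p$. An input is a pair $(x,u)$ with $x\in\{0,1\}^N$ and $u\in\mathbb G_1^{N+1}$, where a malformed $u$ is read as $0$. With $\bar x=(0,x)$ and a fresh uniform $s\in\mathbb Z_p$, the output is $(Y',Y'')$, where
$$Y'=[\bar x+sa]_1,\qquad Y''=\begin{cases}u&\text{if }u=[ta]_1\text{ for some }t\in\mathbb Z_p,\\0&\text{otherwise.}\end{cases}\tag{2}$$

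The circuit must carry out this test without containing $a$ in the clear. Define the $N\times(N+1)$ matrix $A$ by $(Av)_j=v_j-a_jv_0$. Its kernel is the line spanned by $a$. The ensemble draws a uniform invertible $N\times N$ matrix $D$ and sets $B=DA$. The circuit contains only the group descriptions, $[a]_1$ and $[B]_2$. It accepts $u=[v]_1$ when
$$\prod_{j=0}^N e(u_j,[B_{lj}]_2)=1\quad\text{for every row }l, \tag{3}$$
that is, when $Bv=0$.

**The feedback scheme.** Divide the message into blocks $x_1,\dots,x_{N-1}\in\{0,1\}^N$, and set $x_N=0$ and $u_1=0$. At time $i\le N$ the encoder sends $(x_i,u_i)$. From the feedback it computes
$$u_{i+1}=Y_i'-[\bar x_i]_1=[s_ia]_1 .$$
This vector passes the test, so the decoder obtains $Y_i'-Y_{i+1}''=[\bar x_i]_1$. Each coordinate is $0$ or $g_1$, which reveals $x_i$. The scheme has rate $N-1$ and zero error, and it uses $O(1)$ group operations per message bit.

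Three features of the construction matter.

1) The first link adds interference along a single direction, and its output determines $x$. It is also an ElGamal encryption of $x$, so removing the interference is a computational problem.

2) The second link has only $p$ outputs, but they are exactly the vectors needed to remove the interference. As in [3], the encoder sends the past noise. It learns $[sa]_1$ without having to learn $s$.

3) We cannot prove a converse just by passing to an indistinguishable channel of small capacity, since that would rule out feedback schemes too. We instead pass to a channel whose capacity is large only on inputs that an encoder cannot find without seeing the outputs.

## III. Analysis of the Probability of Error without Feedback

Since $Y'$ determines $x$ and does not depend on $u$, and $Y''$ is a function of $u$ with $p$ values, the channel (2) has capacity $C=N+\log p$. Our main result is that almost none of it is efficiently usable without feedback.

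**Theorem 1.** *Every channel in the ensemble (2) has capacity between $N$ and $N+\lambda$, and an efficient feedback scheme achieves rate $N-1$ with zero error. Under the SXDH assumption, every efficient scheme without feedback satisfies*
$$1-P_e\le 2^{-n(R-2\lambda)}+\mathrm{negl}(\lambda).$$

Thus reliable efficient schemes without feedback have rate $O(C^{1/\nu})$, where $\nu$ can be any constant integer at least 2. The separation does not require the capacity to grow.

**Corollary 1.** *Under the SXDH assumption, there is an ensemble with capacity $1+o(1)$ for which a reliable efficient feedback scheme has rate $1-o(1)$, while every reliable efficient scheme without feedback has rate $o(1)$.*

Appendix A contains the proof of the corollary.

**Remark 2:** Theorem 1 charges for the time spent designing the code from the circuit. A decoder given the discrete logarithms $a_j$ could cancel the interference. Theorem 4 below covers codes that depend arbitrarily on the channel.

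### A. Proof of Theorem 1

Only the converse remains. We modify the experiment twice. First we weaken the test (3) to a single linear equation. Then we spread the noise over the hyperplane defined by that equation. After these changes the first link carries one element of $\mathbb Z_p$. The second link accepts the whole hyperplane, but the encoder can find only the original line.

Fix an efficient scheme without feedback, and consider three experiments.

- Experiment 0 is the actual one.
- In Experiment 1, $D=cd^\top$ for independent uniform $c,d\in\mathbb Z_p^N$. Hence $B=cb^\top$, where
$$b=A^\top d=\Big(-\sum_{j=1}^N d_ja_j,\ d_1,\dots,d_N\Big).$$
The modified circuit, with the test (3), is given to the scheme and is used as the channel.
- In Experiment 2, the scheme receives the same circuit as in Experiment 1. In the $n$ actual channel uses, the noise vectors $s_ia$ are replaced by independent uniform vectors $z_i$ satisfying $b^\top z_i=0$.

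Write $\mathbb P_j$ for probability in Experiment $j$. Let $\mathcal S$ be the event of correct decoding. Let $\mathcal E$ be the event that some transmitted $u_i$ passes (3) but is not a multiple of $[a]_1$.

*From Experiment 0 to Experiment 1.* Given $[D]_2$, an algorithm can choose $a$, compute $[DA]_2$, build the circuit and run the scheme. Since it knows $a$, it can decide both $\mathcal S$ and $\mathcal E$. A uniform matrix is singular with probability at most $1/(p-1)$, and $\mathbb P_0(\mathcal E)=0$. Therefore (1) in $\mathbb G_2$ gives
$$|\mathbb P_0(\mathcal S)-\mathbb P_1(\mathcal S)|=\mathrm{negl}(\lambda),\qquad \mathbb P_1(\mathcal E)=\mathrm{negl}(\lambda). \tag{4}$$

*From Experiment 1 to Experiment 2.* We may condition on $d_N\ne0$, which fails with probability $1/p$. Given $d$ and $a_1,\dots,a_{N-1}$, the map $a_N\mapsto b_0$ is then a bijection. So the law of $(a,b)$ is unchanged if we choose $b_0$ uniformly and solve $b^\top a=0$ for $a_N$.

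Suppose we are given $[s_1,\dots,s_n]_1$, $[a_1,\dots,a_{N-1}]_1$ and a matrix $[T]_1$, where either $T_{ij}=s_ia_j$ for all $i,j$, or $T$ is uniform. Choose $b$ and $c$, and form $[cb^\top]_2$. Since $b$ is known, group operations give $[a_N]_1$ from $b^\top a=0$. In the same way, complete $[s_i,T_{i1},\dots,T_{i,N-1}]_1$ to a vector $[z_i]_1$ with $b^\top z_i=0$. Build the circuit and run the scheme with these noise vectors.

In the first case $z_i=s_ia$, which is Experiment 1. In the second case the $z_i$ are independent and uniform on the hyperplane, which is Experiment 2. By (1) in $\mathbb G_1$,
$$|\mathbb P_1(\mathcal S)-\mathbb P_2(\mathcal S)|=\mathrm{negl}(\lambda). \tag{5}$$
Moreover, the transmitted inputs do not depend on the noise, so
$$\mathbb P_2(\mathcal E)=\mathbb P_1(\mathcal E). \tag{6}$$
This is the step that fails with feedback, where the encoder would learn $[z_i]_1$ and send it.

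*Decoding in Experiment 2.* Condition on everything except the message and the noise. Then $\mathcal E$ is a set of messages. The law of $Y_i'$ depends only on $b^\top\bar x_i\in\mathbb Z_p$. For messages outside $\mathcal E$, the output $Y_i''$ is one of the $p$ multiples of $[a]_1$.

These messages therefore fall into at most $p^{2n}$ classes, each with a single output law. Within a class, the probabilities of correct decoding sum to at most one. Hence
$$\mathbb P_2(\mathcal S\setminus\mathcal E)\le p^{2n}2^{-K}\le2^{-n(R-2\lambda)}.\tag{7}$$
Combining (4)–(7) proves the theorem. ∎

## IV. Coding Complexity for Small Alphabets

Both alphabets in (2) are very large. The next theorem shows that a separation requires both to be superpolynomial. It covers, for example, binary-input channels whose outputs are long strings with intractable likelihoods.

**Theorem 2.** *If $\min(|\mathcal X|,|\mathcal Y|)$ is polynomially bounded for an ensemble, then feedback is removable and black-box removable.*

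We use the usual converse in the following form. Suppose a feedback code has error probability at most $\epsilon\le1/2$ on a DMC $V$, and let $P$ be the law of its input at a uniformly random time. Concavity, the chain rule and Fano's inequality give
$$nI(P,V)\ge\sum_{i=1}^nI(X_i;Y_i)\ge I(M;Y^n|\omega)\ge\beta(\epsilon)K,\tag{8}$$
where $\beta(\epsilon)=1-\epsilon-h(\epsilon)$.

### A. Proof of Theorem 2

Inequality (8) shows that the information is present in the outputs, but not that it can be extracted efficiently. We therefore use the feedback code to train a predictor of the input from a single output, and then build a code around the predictor.

A *predictor* consists of a map $u\mapsto x(u)$ from $\{0,1\}^m$ to $\mathcal X$ and a conditional pmf $\psi(u|y)$. The map and the successive conditionals $\psi(u_j|u^{j-1},y)$ must be computable in polynomial time. The *value* of the predictor is
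$$J=m+\mathbb E\log\psi(U|Y),$$
where $U$ is uniform and $Y\sim W(\cdot|x(U))$.

**Lemma 1 (coding from a predictor).** *Given a predictor of value $J$ and an inverse polynomial $\delta$, one can construct in polynomial time, with probability at least $1-\delta$, a code without feedback of rate at least $J-\delta$ and error probability at most $\delta$. Its block length depends only on $m$ and $\delta$, and encoding and decoding take polynomial time.*

**Lemma 2 (learning a predictor).** *Suppose $\min(|\mathcal X|,|\mathcal Y|)$ is polynomially bounded and $\delta$ is an inverse polynomial. Suppose an efficient feedback code of rate $R$ has error probability at most $\epsilon\le1/2-2\delta$ on $W$. Then one can construct in polynomial time, without knowing $\epsilon$ and with probability at least $1-\delta$, a predictor of value*
$$J\ge(1-\delta)\,\beta(\epsilon+2\delta)\,R-O(\delta).$$
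*The length $m$ depends only on the alphabet sizes and $\delta$.*

The lemmas are proved in Appendices B and C. Apart from running the given algorithms, both constructions only evaluate $w$.

Now take a reliable feedback scheme and put $\delta=1/(\lambda n)\le R/\lambda$. With probability at least $1-\sqrt{P_e}$ over $w$, the conditional error probability is at most $\sqrt{P_e}$. Both ends run Lemma 2 and then Lemma 1 with their common randomness. With probability $1-o(1)$, they obtain a code of rate at least $(1-o(1))R$ and error probability $o(1)$. Its block length $n'$ is known in advance. Using $\lceil(1-\gamma)Rn'\rceil$ of its information bits gives the required scheme. ∎

**Remark 3:** Lemma 1 does not require small alphabets. The schemes of [6], [7] send $X=F_X^{-1}(\Theta)$ and use the posterior cdf of a uniform $\Theta$ given $Y$. Suppose both functions are efficiently computable and the input probabilities are multiples of $2^{-m}$, with $m$ polynomial. Let $U$ be the first $m$ binary digits of $\Theta$. Its successive posteriors are ratios of increments of that cdf, so they form a predictor of value $I(X;Y)$. The functions that make posterior matching efficient thus also give efficient codes without feedback, at essentially the same rate.

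## V. Coding Complexity and Hardness Assumptions

A polynomial-time function $f$ is *one-way* if, for every efficient algorithm and every polynomial $\pi$, the algorithm finds a preimage of $f(r)$, for uniform $r\in\{0,1\}^\lambda$, with probability below $1/\pi(\lambda)$ for all large $\lambda$. It is *infinitely-often one-way* if this is required only for infinitely many $\lambda$.

**Theorem 3.**

*(a) If infinitely-often one-way functions do not exist, then feedback is removable and black-box removable for every ensemble.*

*(b) If they exist, then for $N=\lambda^\nu$, $\nu\ge2$, there is an ensemble with capacity at most $N$ and an efficient zero-error black-box feedback scheme of rate at least $N-2\lambda$. Every reliable efficient black-box scheme without feedback for this ensemble has rate $O(\log\lambda)$ for infinitely many $\lambda$. If one-way functions exist, the ensemble can be chosen so that this holds for all large $\lambda$.*

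By part (a), any separation of the kind in Theorem 1 implies the existence of infinitely-often one-way functions.

To treat codes that depend arbitrarily on the channel, we use another primitive. A *point obfuscator* $\mathcal O$ is an efficient randomized algorithm such that $\mathcal O(v)$ allows one to test efficiently whether any given string equals $v\in\{0,1\}^\ell$. We call it *composable* if, for all polynomials $t,S$, there is a polynomial $T$ with the following property for large $\ell$. For each one-bit circuit $\mathcal A$ of size at most $S(\ell)$, there is a computationally unbounded simulator that asks at most $T(\ell)$ questions "is $v_j=v$?" and, for all $v_1,\dots,v_{t(\ell)}$, outputs 1 with probability within $1/10$ of
$$\mathbb P\{\mathcal A(\mathcal O(v_1),\dots,\mathcal O(v_{t(\ell)}))=1\}.$$
This is composable virtual grey-box obfuscation against circuits. Bitansky and Canetti [20] construct it from a strong vector form of the Diffie–Hellman assumption, which is less standard than SXDH.

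**Theorem 4.** *Let $N=\lambda^\nu$, $\nu\ge2$.*

*(a) Assume that a composable point obfuscator exists. Then there is a fixed sequence of efficiently samplable DMCs with capacity at most $N$ and an efficient zero-error feedback scheme of rate at least $N-2\lambda$. On these channels, codes without feedback that have arbitrary encoders, polynomial-size decoding circuits and $P_e\le1/8$ have rate $O(\log\lambda)$.*

*(b) Unconditionally, for large $N$ there is a deterministic DMC, not required to have a small circuit, with capacity at most $N+\lceil\log N\rceil$ and a zero-error feedback code of rate $N-1$ that only copies bits. On this channel, every code without feedback that has $P_e\le1/2$ and an encoding circuit described by $S\ge N$ bits has rate $O(\log S)$.*

### A. Lock Channels

Theorems 3(b) and 4(a) use the same construction. On input $x\in\{0,1\}^N$, a *lock channel* draws a uniform key $s\in\{0,1\}^\lambda$. It outputs the first bit of $x$ together with a string called the lock. Given the lock, either of $x$ and $s$ can be computed efficiently from the other. The capacity is at most $N$.

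With feedback, the encoder learns each key. It sends $N$ inputs, each containing $N-\lambda$ message bits and the previous key, if there is one. It then sends the last key through the exposed bits of $\lambda$ more inputs. The decoder opens the locks in reverse order. There are no errors, and the rate is
$$N(N-\lambda)/(N+\lambda)\ge N-2\lambda.$$

Without feedback, a decoder facing ideal locks can only guess.

**Lemma 3 (guessing bound).** *Let $x_1,\dots,x_n$ be functions of the message and the common randomness, and let $s_1,\dots,s_n$ be independent uniform keys. A decoder sees the common randomness and the first bit of each $x_i$. It may ask $T$ questions of the form "is $x_i=x$?" or "is $s_i=s$?", and a positive answer reveals both $x_i$ and $s_i$. Then*
$$1-P_e\le(2T+2)^n2^{-K}+T2^{-\lambda}.$$

Appendix D proves the lemma. Appendices E and F complete the proofs of the two theorems.

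## VI. Conclusion

For polynomial-time schemes, Shannon's theorem on feedback holds when either alphabet is small and, under the SXDH assumption, fails in general. In the latter case feedback raises the achievable fraction of the capacity from $o(1)$ to $1-o(1)$. For black-box schemes, failure is equivalent to the existence of infinitely-often one-way functions.

We do not know whether one-way functions alone give a separation when the scheme can read the circuit. Our channels are also constructed for the purpose, and a separation for a channel that arises in practice remains open.

## Appendix A: Proof of Corollary 1

Erase the output of (2) with probability $1-1/N$. The capacity becomes $(N+\log p)/N=1+o(1)$.

With feedback, repeat each input until it is received. Among $N^2$ uses, at least $N-N^{2/3}$ are unerased with probability $1-o(1)$. The scheme of Section II therefore achieves rate $1-o(1)$.

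Without feedback, let $L$ be the number of unerased uses. Equations (4)–(6) are unchanged. Conditioned on the erasure pattern, the bound in (7) becomes $2^{2\lambda L-K}$. By Markov's inequality,
$$1-P_e\le\frac12+\mathbb P\{2\lambda L\ge K\}+\mathrm{negl}(\lambda)\le\frac12+\frac{2\lambda}{NR}+\mathrm{negl}(\lambda).$$
Reliability forces $R=O(\lambda/N)=o(1)$. ∎

## Appendix B: Proof of Lemma 1 (Coding from a Predictor)

We use multilevel coding [21] and the following property of polar codes [8], [9], whose uniformity over channels is shown in [10]. Given the transition matrix of a binary-input symmetric DMC and $\zeta>0$, one can construct, with probability at least $1-\zeta$, a code with rate within $\zeta$ of the capacity and error probability at most $\zeta$. Its block length $n'$ depends only on $\zeta$ and is polynomial in $1/\zeta$. Construction, encoding and decoding take time polynomial in $1/\zeta$ and the size of the matrix.

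Divide $[0,1]$ into cells of length $\zeta$, and let $Z_j$ be the cell containing $\psi(1|U^{j-1},Y)$. On the cell $[\alpha,\alpha+\zeta]$, the pmf $(1-\alpha,\alpha+\zeta)/(1+\zeta)$ is pointwise at least $\psi(\cdot|U^{j-1},Y)/(1+\zeta)$. Hence
$$H(U_j|Z_j)\le-\mathbb E\log\psi(U_j|U^{j-1},Y)+\log(1+\zeta).$$
Summing over $j$ gives
$$\sum_{j=1}^m\big(1-H(U_j|Z_j)\big)\ge J-m\log(1+\zeta).$$

To send code bits $c_1,\dots,c_m$ in one channel use, transmit $x(U)$ with $U=c\oplus D$, where $D$ is a fresh uniform common dither. If the decoder knows the lower levels, level $j$ sees the memoryless channel
$$\mathbb P\{Z_j=z,D_j=d\mid c_j\}=\mathbb P\{Z_j=z,U_j=c_j\oplus d\}.$$
This channel is symmetric and has capacity $1-H(U_j|Z_j)$.

By sampling, estimate the joint pmf of $(U_j,Z_j)$ to within $\zeta^2/n'$ in total variation. The same formula turns the estimate into a symmetric channel, for which we design a polar code. The estimation changes the capacity and the block error probability by $O(\zeta)$.

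Decode the levels in order. The total rate loss, error probability and probability of a failed construction are each $O(m\zeta)$. Taking $\zeta$ to be a sufficiently small multiple of $\delta/m$ proves the lemma. ∎

## Appendix C: Proof of Lemma 2 (Learning a Predictor)

The mean of a bounded, efficiently samplable variable can be estimated to any inverse polynomial accuracy with negligible failure probability. We make polynomially many such estimates and assume that all succeed.

**Small output alphabet.** The input law $P$ in (8), for $V=W$, can be sampled by simulating the code. Draw $2^m$ independent inputs $x(u)$ from $P$. Then $I(U;Y)$ is the entropy of the average of the selected rows of $W$, minus the average of their entropies.

Total variation $\tau\le1/2$ changes an entropy by at most $\tau\log|\mathcal Y|+h(\tau)$. By Chebyshev's inequality, a value of $2^m$ polynomial in $|\mathcal Y|/\delta$ therefore ensures $I(U;Y)\ge I(P,W)-\delta$ with probability at least $1-\delta/2$.

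Estimate the selected rows and add a small margin, so that $\hat W(y|u)\ge W(y|x(u))$ and $\sum_y\hat W(y|u)\le1+\delta$. Put $\psi(u|y)\propto\hat W(y|u)$. Let $Q$ and $\hat Q$ be the averages of the true and the estimated rows. Jensen's inequality gives
$$J\ge I(U;Y)-\mathbb E\log\frac{\hat Q(Y)}{Q(Y)}\ge I(U;Y)-\log(1+\delta).$$
The claim follows from (8).

**Small input alphabet.** Let $q=|\mathcal X|$, and set
$$m=\lceil\log(4q/\delta)\rceil,\qquad L=m+\log(1/\delta),\qquad\eta=\frac{\delta}{12qnL}.$$
Let $X$ be uniform, let $Y$ be its output through $W$, and let $Q$ be the law of $Y$. We maintain a conditional pmf $g(x|y)$, initially uniform. For $f:\mathcal X\times\mathcal Y\to[-1,1]$, define
$$\Delta(f)=\mathbb E\Big[f(X,Y)-\sum_xg(x|Y)f(x,Y)\Big].$$

Whenever we find $f$ with $\Delta(f)\ge\eta$, we *update* $g$: multiply it by $\exp(\eta f(x,y))$ and normalize over $x$. By Hoeffding's lemma, the natural logarithm of the normalizer is at most $\eta\sum_xg(x|y)f(x,y)+\eta^2/2$. Each update therefore lowers $\mathbb E[-\ln g(X|Y)]$ by at least $\eta^2/2$. This quantity starts at $\ln q$ and is nonnegative, so there are at most $2\eta^{-2}\ln q$ updates.

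We run the following three tests in order, returning to the first after every update.

*1) Input marginal.* Let $\pi(x)=\mathbb E\,g(x|Y)$. The indicator of an input $x$ has $\Delta=1/q-\pi(x)$. Testing these indicators and their negatives, we either update or conclude that
$$|q\pi(x)-1|\le2q\eta\quad\text{for all }x.\tag{9}$$
In the latter case, define the model channel
$$V(y|x)=Q(y)g(x|y)/\pi(x).$$
It can be sampled by rejection from $Q$, since $\pi(x)\ge1/(2q)$.

For an input $x$ and a function $f:\mathcal Y\to[-1,1]$, call $\mathbb E_{W(\cdot|x)}f-\mathbb E_{V(\cdot|x)}f$ the *gap* of $(x,f)$. The function equal to $f(y)$ at input $x$ and zero elsewhere satisfies
$$q\Delta=\mathbb E_{W(\cdot|x)}f-q\pi(x)\,\mathbb E_{V(\cdot|x)}f.$$
By (9), any gap of at least $3q\eta=\delta/(4nL)$ yields an update.

*2) Performance of the feedback code.* Estimate the error probabilities of the given code over $W$ and over $V$, keeping its encoder and decoder unchanged. We conclude either that the latter is at most $\epsilon+2\delta$, or that it exceeds the former by at least $\delta$.

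In the second case, choose a uniform time $i$, a message and common randomness. Run the first $i-1$ uses over $V$, and draw the coins for uses $i+1,\dots,n$ of $W$. Let $x$ be the $i$th input. Let $f(y)$ indicate correct decoding when the $i$th output is $y$ and the run is completed with those coins.

Summing over $i$ telescopes, so the mean gap of $(x,f)$ is at least $\delta/n$. The gap is thus at least $\delta/(2n)$ with probability at least $\delta/(2n)$. Polynomially many trials find a gap of at least $\delta/(4n)$, and we update.

*3) Information density.* The code now works over $V$. By (8), its time-averaged input law $P$ over $V$ satisfies $I(P,V)\ge\beta(\epsilon+2\delta)R$.

Estimate each $P(x)$ from above to within $\delta/(2q)$, multiply by $1-\delta$, and round up to a multiple of $2^{-m}$. The total is at most one. Assigning the remainder arbitrarily gives a pmf $\hat P\ge(1-\delta)P$ with values in $2^{-m}\mathbb Z$. By concavity, $I(\hat P,V)\ge(1-\delta)I(P,V)$.

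For $x$ in the support of $\hat P$, put
$$\imath(x,y)=\log\left((1-\delta)\frac{g(x|y)}{\sum_{x'}\hat P(x')g(x'|y)}+\delta\right).$$
Then $|\imath|\le L$. By (9), the fraction is within a factor $1+O(q\eta)$ of $V(y|x)/\sum_{x'}\hat P(x')V(y|x')$. Hence
$$\mathbb E_{\hat P\times V}\,\imath\ge I(\hat P,V)-O(\delta).$$

Estimate the gaps of the pairs $(x,\imath(x,\cdot)/L)$. We either update or conclude that all are at most $\delta/L$. In the latter case we stop, with
$$\mathbb E_{\hat P\times W}\,\imath\ge(1-\delta)\beta(\epsilon+2\delta)R-O(\delta).$$
Let $x(u)$ list each input $x$ exactly $2^m\hat P(x)$ times, and set $\psi(u|y)=2^{\imath(x(u),y)-m}$. This is a pmf in $u$, and its value is $\mathbb E_{\hat P\times W}\,\imath$.

It remains to bound the cost of evaluating $g(\cdot|y)$. We replay the updates in order, keeping the current vector of $q$ probabilities. A function from Test 2 costs one run of the feedback code, because its samples from $V$ are stored constants. A function from Test 3 is computed from the current vector, and we round it to $\lambda$ bits so that numerical errors do not propagate. The costs of the updates therefore add, and the total is polynomial. The conditionals of $\psi$ are obtained by summing over the polynomially many $u$. ∎

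## Appendix D: Proof of Lemma 3 (Guessing Bound)

Consider a modified game in which every question about $s_i$ is answered negatively until $x_i$ has been guessed. Until then, the run does not depend on $s_i$. Each question therefore names an unrevealed key correctly with probability at most $2^{-\lambda}$. The two games differ with probability at most $T2^{-\lambda}$.

In the modified game, fix the keys and all other randomness except the message. The run is determined by the $n$ exposed bits and, for each $i$, the time of the first correct guess of $x_i$, if any. The decoder thus has at most $(2T+2)^n$ possible outputs, while the message is uniform on $2^K$ values. ∎

## Appendix E: Proof of Theorem 3

**Part (a).** We use the following theorem of Impagliazzo and Luby [22]. Suppose infinitely-often one-way functions do not exist and $(M,Z)$ is efficiently samplable. Then an efficient algorithm, given $Z$, produces $M'$ such that $(M',Z)$ is within $1/\lambda$ of $(M,Z)$ in total variation for all large $\lambda$.

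Sampling from the exact posterior errs with at most twice the probability of the optimal decoder. It therefore suffices to give an efficient encoder for which some decoder, of any complexity, is reliable.

Take a reliable feedback scheme with parameters $n,K$. Let $S$ consist of the random bits for $n$ independent simulated runs. Let $x_w(S)$ be the block whose $i$th entry is the $i$th input of the $i$th run. Its entries are independent given $w$. By (8), with probability $1-o(1)$ over $w$, sending this block gives
$$I(S;Y^n)\ge(1-\gamma/2)K.$$

Let $\sigma\ge\lambda$ be a polynomial that bounds both the description length of $w$ and the number of random bits used to generate $(S,Y^n)$. The information density of a block then has absolute value at most $\sigma$. Put $L=\sigma^3$ and $K'=\lceil(1-\gamma)KL\rceil$.

The common randomness specifies a uniform affine map $G$ over $\mathbb F_2$ from $K'$-bit messages to tuples $(S_1,\dots,S_L)$. Its values are uniform and pairwise independent. The encoder sends $x_w(S_1),\dots,x_w(S_L)$. It is efficient, has rate at least $(1-\gamma)R$, and is black-box if the given scheme is.

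Let $P_w(y|G(M))$ be the law of the whole output, and let $Q_w$ be its average over $G(M)$. Let $\bar Q$ be the uniform mixture of $Q_{w'}$ over the at most $2^\sigma$ circuits in the ensemble. The decoder looks for a unique $m'$ such that
$$P_{w'}(Y|G(m'))\ge2^{K'+\sigma+\lambda}\,\bar Q(Y)\quad\text{for some }w'.$$

For $m'\ne M$, pairwise independence shows that the conditional mean of $\sum_{w'}P_{w'}(Y|G(m'))$, given $M$ and $Y$, is at most $2^\sigma\bar Q(Y)$. Some wrong message therefore qualifies with probability at most $2^{-\lambda}$.

For the true message, Markov's inequality gives $\bar Q(Y)\le2^\lambda Q_w(Y)$ except with probability $2^{-\lambda}$. For the circuits selected above, $\log(P_w(Y|G(M))/Q_w(Y))$ has mean at least $(1-\gamma/2)KL$ and variance at most $L\sigma^2$. By Chebyshev's inequality, it exceeds $K'+\sigma+2\lambda$ with probability $1-o(1)$, so the true message qualifies.

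Applying the cited theorem with $Z=(G,Y)$ gives an efficient decoder, which does not use $w$ at all.

**Part (b).** By [23], [24], one-way functions yield efficient keyed functions that no efficient oracle algorithm distinguishes from random functions with advantage $1/10$, for all large $\lambda$. Infinitely-often one-way functions yield the same for infinitely many $\lambda$. Take such a pair $(F,F')$, with output lengths $N$ and $\lambda$. The ensemble draws its key and outputs the circuit
$$w(x,(\rho,s))=\big(x^{(1)},\ \rho,\ x\oplus F(\rho,s),\ s\oplus F'(\rho,x)\big),$$
where $\rho,s\in\{0,1\}^\lambda$ and $x^{(j)}$ denotes the $j$th bit of $x$. Evaluating $w$ reveals any desired value of $F$ or $F'$. So this is a lock channel, and its feedback scheme is black-box.

Consider a reliable efficient black-box scheme without feedback that makes at most $T$ evaluations. Replace $F,F'$ by random functions. For the relevant values of $\lambda$, the success probability remains at least $0.9-o(1)$.

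We can generate this experiment as follows. Run the encoder with random functions $F,F'$. Then draw $\rho_i,s_i,A_i,B_i$ uniformly, give the decoder $(x_i^{(1)},\rho_i,A_i,B_i)$, and redefine
$$F(\rho_i,s_i)=A_i\oplus x_i,\qquad F'(\rho_i,x_i)=B_i\oplus s_i.$$
This has the correct law unless two of the $\rho_i$ coincide or the encoder queried one of them. That event has probability at most $(n^2+nT)2^{-\lambda}$.

Regard the original functions and the strings $\rho_i,A_i,B_i$ as common randomness. Each evaluation by the decoder can then be answered with two questions of the kind in Lemma 3. The lemma gives $(4T+2)^n2^{-K}\ge1/2$ for the relevant large $\lambda$. Hence $R\le\log(4T+2)+1=O(\log\lambda)$. ∎

## Appendix F: Proof of Theorem 4

**Part (a).** Following the bitwise approach of [25], let the lock consist of the independent obfuscations
$$\mathcal O(0,j,x^{(j)},s),\quad j\le N,\qquad\text{and}\qquad\mathcal O(1,j,s^{(j)},x),\quad j\le\lambda,$$
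with the arguments padded to a common length. Either of $x$ and $s$ reveals the other one bit at a time, so the feedback scheme of Section V applies.

Consider a code without feedback with $P_e\le1/8$ and a polynomial-size decoder. By averaging, we may take it to be deterministic. With probability at least $1/2$ over $(M,s_1,\dots,s_n)$, the conditional error probability is at most $1/4$.

Hardwire the exposed bits into the decoder, and apply composability to each of its $K$ output bits. On the event above, each simulator returns the correct message bit with probability at least $0.65$. Taking the majority of $100K$ runs for each bit recovers the whole message with probability at least $1-K\exp(-4.5K)>0.98$.

Every simulator question can be answered with one question from Lemma 3. We thus have a decoder in that game with polynomially many questions and success probability at least $0.49$. The lemma gives $R=O(\log\lambda)$.

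**Part (b).** Choose a uniformly random function $\tau:\{0,1\}^N\to\{0,1\}^{\lceil\log N\rceil}$. On input $(a,b,t)$, the channel outputs $\tau(a)$, followed by $b$ if $t=\tau(b)$ and by $0^N$ otherwise. The size of the output alphabet gives the capacity bound.

With feedback, each message block is sent first as $a$. It is sent again as $b$ in the next use, together with the returned tag. Over $N$ uses this gives rate $N-1$.

Fix an encoding circuit without feedback described by $S$ bits. Let $P(b,t)$ be the law of its last two input components at a uniformly random time. Call $b$ *light* if $P(b)\le1/(N^2S)$. The sum
$$\sum_{b\text{ light}}P(b,\tau(b))$$
has independent terms in $[0,P(b)]$ and mean at most $1/N$. Since $\sum_{b\text{ light}}P(b)^2\le1/(N^2S)$, Hoeffding's inequality shows that it exceeds $2/N$ with probability at most $\exp(-2S)$. For large $N$ we have $\sum_{S\ge N}2^S\exp(-2S)<1$. So some $\tau$ makes the sum at most $2/N$ for every such circuit.

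For this $\tau$, the second output at a random time lies in a set of at most $N^2S+1$ values, except with probability $2/N$. The whole output therefore has entropy at most
$$\lceil\log N\rceil+\log(N^2S+1)+3=O(\log S).$$
Fano's inequality now gives $R=O(\log S)$ whenever $P_e\le1/2$. ∎
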